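# A SHORT PROOF OF EXPONENTIAL CONVERGENCE FOR NESTED VALUE-AT-RISK WITH PRECISION TOLERANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Kuang, Liu, and Zhu (2024) on the rounded nested estimator of Value-at-Risk (VaR). The theorem states that the modified mean squared error decays exponentially in the outer sample size once the inner sample size passes a finite threshold. The proof bounds the squared error on each side of the target by a weighted sum over pairs of scenarios, whose expectation follows directly from independence. It assumes an integrable loss, a bounded conditional variance, and a loss density that is continuous and positive at the VaR. The two other regularity assumptions of the original theorem are not needed, and the bound is uniform over inner sample sizes above the threshold. Under the same conditions, the argument attains the best possible exponent.

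## 1 INTRODUCTION

The loss of a portfolio at a risk horizon is often a conditional expectation $L(X)=\mathbb E[Y|X]$ with no closed form. Nested simulation estimates its Value-at-Risk (VaR) by drawing $n$ outer scenarios $X$, averaging $m$ inner observations of $Y$ in each, and taking a sample quantile of the averages.

With a budget $\Gamma$ proportional to $mn$, Gordy and Juneja (2010) showed under smoothness conditions that the best mean squared error (MSE) of this procedure is of order $\Gamma^{-2/3}$. Kuang et al. (2024) considered a user who needs VaR only up to a given precision. They rounded the estimator to a lattice and measured its distance from the lattice points nearest to the true VaR. Their Theorem 1 states, under three regularity assumptions, that this modified MSE is exponentially small in $n$ for every sufficiently large fixed $m$.

Their proof, the only one we know of, first uses Chebyshev's inequality to choose $m$. It then invokes a nested Bahadur representation, whose proof is omitted, applies Hoeffding's inequality at every lattice point, expresses the MSE through tail sums, and compares two infinite series with Gaussian integrals.

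In this paper, we keep the Chebyshev step and replace everything after it by one pointwise inequality. If the rounded quantile misses its target, then unusually many scenarios miss on the same side, and at least two of them miss by as much as the quantile does. The first fact supplies the exponential factor. The second bounds the squared error by a product of errors from distinct scenarios, for which a first moment is enough. For an integrable loss, the theorem then follows from the first of the three original assumptions alone.

Our work is related to the literature on rounded estimators, which goes back to Hammersley (1950), and on order statistics. Both devices in the pointwise inequality are known. The exponential weight is that of Chernoff (1952), and Papadatos (2021, Theorem 1) bounds a power of an order statistic by a sum of products of distinct observations. Xu and Miao (2011) and Fan (2023) give large deviation rates for sample quantiles. Those results concern probabilities, and passing to an MSE takes a further estimate, such as the moment bound that Gribkova (1995) derives from beta integrals. The contribution here is to use the two devices in the same inequality, so that neither a tail theorem nor a moment theorem is needed. No result from these papers is assumed in the proofs.

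Section 2 sets out the problem, and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. Appendix A contains the whole proof of the main theorem. Appendix B proves two complements on which that proof does not depend.

## 2 PROBLEM FORMULATION

We use the setting of Kuang et al. (2024). Let $L(X)=\mathbb E[Y|X]$, where $\mathbb E|Y|<\infty$ as in the usual definition of conditional expectation. (Proposition 2 treats nonintegrable $Y$.) Let $F_L$ be the distribution function of $L(X)$. For a fixed $\alpha\in(0,1)$, the VaR is
$$v_\alpha=\inf\{y:F_L(y)\ge\alpha\}.$$

Draw independent and identically distributed (i.i.d.) scenarios $X_1,\dots,X_n$. Independently for each scenario, draw $m$ conditionally i.i.d. observations $Y_j(X_i)$ from the law of $Y$ given $X=X_i$. The averages
$$L_m(X_i)=\frac1m\sum_{j=1}^mY_j(X_i),\qquad i=1,\dots,n,$$
are i.i.d. copies of a variable $L_m(X)$. Let $\widehat v_{n,m}$ be the $\lceil n\alpha\rceil$th smallest of them.

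Given a tolerance $\Delta>0$, let $[y]_\Delta$ be the multiple of $\Delta$ nearest to $y$, with ties resolved by any fixed rule. This is a nondecreasing function of $y$. The *rounded estimator* is $\widehat v^\Delta_{n,m}=[\widehat v_{n,m}]_\Delta$. The *indifference set* $Q^\Delta_\alpha$ consists of the one or two multiples of $\Delta$ nearest to $v_\alpha$, and the *modified MSE* is
$$\mathrm{MSE}^\Delta(\widehat v^\Delta_{n,m})=\mathbb E\left[\mathrm{dist}^2(\widehat v^\Delta_{n,m},Q^\Delta_\alpha)\right].$$

## 3 THEORETICAL RESULT

We retain Assumption 1 of Kuang et al. (2024).

**Assumption 1** For some constant $\sigma_u>0$, $\mathrm{Var}(Y|X)\le\sigma_u^2$ almost surely. The loss $L(X)$ has a density that is continuous and positive at $v_\alpha$.

Their Assumption 2 imposes smoothness and domination conditions on the joint density $g_m$ of $L(X)$ and $\sqrt m\,(L_m(X)-L(X))$. Their Assumption 3 requires $0<p_l\le f_m(v_{\alpha m})\le p_u$ for all $m$, where $f_m$ and $v_{\alpha m}$ are the density and the $\alpha$-quantile of $L_m(X)$. Neither is used here.

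**Theorem 1** Suppose that $\mathbb E|Y|<\infty$ and Assumption 1 holds, and let $M=\mathbb E|Y-v_\alpha|+\Delta$. There exist a positive integer $m_0$ and a constant $\eta>0$ such that, for all $m\ge m_0$ and $n>1/\min\{\alpha,1-\alpha\}$,
$$\mathrm{MSE}^\Delta(\widehat v^\Delta_{n,m})\le 8M^2n^2\exp\{-\eta^2n/2\}.\tag{1}$$
In particular, with $C_m=\eta^2/2$, for every $m\ge m_0$ and $C\in(0,C_m)$,
$$\mathrm{MSE}^\Delta(\widehat v^\Delta_{n,m})=O(\exp\{-Cn\}).\tag{2}$$

Equation (2) is the conclusion of the original theorem. The threshold $m_0$ comes from the same Chebyshev bound as in Equation (7) of Kuang et al. (2024). Since the right-hand side of (1) does not involve $m$, the result also allows $m\ge m_0$ to vary with $n$.

For a fixed $m$, the method gives the best possible $C_m$. Let $q_-=\min Q^\Delta_\alpha$ and $q_+=\max Q^\Delta_\alpha$. The probabilities that one scenario rounds below or above the indifference set are
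$$p_-(m)=\mathbb P([L_m(X)]_\Delta<q_-),\qquad p_+(m)=\mathbb P([L_m(X)]_\Delta>q_+).$$
Write $D(\beta\|p)=\beta\log\frac\beta p+(1-\beta)\log\frac{1-\beta}{1-p}$, with $D(\beta\|0)=\infty$ and $\log0=-\infty$.

**Proposition 1** Under the conditions of Theorem 1, for every $m\ge m_0$,
$$\lim_{n\to\infty}-\frac1n\log\mathrm{MSE}^\Delta(\widehat v^\Delta_{n,m})=I_m:=\min\{D(\alpha\|p_-(m)),\ D(1-\alpha\|p_+(m))\}.$$

Thus the modified MSE has the exponent already known for deviation probabilities of sample quantiles (Xu and Miao 2011).

Kuang et al. (2024) leave integrability implicit in the notation $\mathbb E[Y|X]$. One could instead define $L(X)$ as the mean of the conditional law and allow $\mathbb E|Y|=\infty$. The next result settles that case. Its condition is the classical one for sample quantiles to have moments (Sen 1959; Bickel 1967).

**Proposition 2** Suppose that Assumption 1 holds, with $Y$ not necessarily integrable. If $\mathbb E|L(X)|^s<\infty$ for some $s>0$, then (2) holds, with $m_0$ and $C_m$ chosen as for Theorem 1. Otherwise, the modified MSE is infinite for all $n$ and $m$.

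### Proof Sketch

Consider errors above the indifference set, and put $\beta=1-\alpha$. Let $Z_i\ge0$ be the overshoot of the $i$th rounded average, $T$ the overshoot of the rounded estimator, and $N$ the number of positive $Z_i$. At least $\beta n$ of the $Z_i$ are as large as $T$. Hence, for $\beta n>1$ and $\theta\ge1$,
$$T^2\le\theta^{N-\beta n}\sum_{i<j}Z_iZ_j.$$
Each term on the right is a product of independent factors. For large $m$, Chebyshev's inequality gives $\mathbb P(Z_i>0)<\beta$, so the expectation is exponentially small when $\theta$ is slightly above 1. Errors below the set are handled by the same inequality with $\beta=\alpha$. Appendix A gives the details.

## 4 EXAMPLES

Two examples show the limits of what can be proved under the three original assumptions. In both, $\alpha=1/2$, $L(X)=X$, and $\xi$ is a standard normal variable independent of $X$.

### 4.1 A Normal Example

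The original theorem asserts only that some $C_m>0$ exists. Its proof ends with the value $2p_l^2d_m^2$, where we read $d_m$ as the distance from $v_{\alpha m}$ to the boundary of its rounding cell. We do not reproduce this value, because it can exceed the true exponent.

Let $X\sim N(0,1)$, $Y=X+\xi/10$, and $\Delta=4$. All three assumptions hold, with $p_l=(2.02\pi)^{-1/2}$ and $d_m=2$. Hence $2p_l^2d_m^2=4/(1.01\pi)>1.26$. On the other hand, $p_-(m)=p_+(m)=p$, where $0.0227<\mathbb P(X>2)<p<1/2$. Proposition 1 therefore gives
$$I_m=-\tfrac12\log\{4p(1-p)\}<1.22.$$

### 4.2 A Heavy-Tailed Example

Let $X$ have a density $f(x)$ proportional to $(2+x^2)^{-1/2}\{\log(2+x^2)\}^{-2}$, and let $Y=X+\xi$. Assumption 1 holds. The density $g_m$ is the product of $f$ and the standard normal density, and $f,f',f''$ are bounded, so the original Assumption 2 holds. Assumption 3 holds because $v_{\alpha m}=0$ and
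$$0<\mathbb Ef(\xi)\le\mathbb Ef(\xi/\sqrt m)=f_m(0)\le f(0).$$
However, $\mathbb E|X|^s=\infty$ for every $s>0$, so the modified MSE is always infinite by Proposition 2. Every proof of the theorem must therefore use some integrability of the loss.

## 5 CONCLUSIONS

For an integrable loss satisfying Assumption 1, exponential convergence of the rounded estimator follows from Chebyshev's inequality and one inequality over pairs of scenarios. The proof needs no expansion of the sample quantile and no summation of tails. It treats indifference sets with one or two points together, and its bound holds uniformly for $m\ge m_0$.

## A PROOF OF THEOREM 1

**Lemma 1** Let $Z_1,\dots,Z_n$ be i.i.d. nonnegative random variables with finite mean $\mu$, and let $p=\mathbb P(Z_1>0)$. Let $\beta\in(0,1)$ and $n>1/\beta$. Suppose that $T\ge0$ is a random variable such that $Z_i\ge T$ for at least $\beta n$ indices $i$. Then, for every $\theta\ge1$,
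$$\mathbb ET^2\le(n\theta\mu)^2\left[\theta^{-\beta}(1-p+p\theta)\right]^n.\tag{3}$$
In particular, if $p\le\beta-\eta$ with $\eta>0$, then $\mathbb ET^2\le4\mu^2n^2\exp\{-\eta^2n/2\}$.

*Proof.* Let $N=\sum_k\mathbb I_{\{Z_k>0\}}$. If $T>0$, then $N\ge\beta n$, and at least two of the $Z_i$ are as large as $T$. Therefore
$$T^2\le\theta^{N-\beta n}\sum_{i<j}Z_iZ_j,\tag{4}$$
which also holds when $T=0$. Since $\theta^N=\prod_k\theta^{\mathbb I_{\{Z_k>0\}}}$, independence gives, for $i<j$,
$$\mathbb E[Z_iZ_j\theta^N]=(\theta\mu)^2(1-p+p\theta)^{n-2}.$$
There are fewer than $n^2$ pairs and $1-p+p\theta\ge1$, so (3) follows.

For the last claim, take $\theta=1+\eta<2$. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, the logarithm of the bracket in (3) is at most $-\beta(\eta-\eta^2/2)+(\beta-\eta)\eta\le-\eta^2/2$. □

*Proof of Theorem 1.* We first choose $m_0$, following Kuang et al. (2024). Put $a=q_--\Delta/2$ and $b=q_++\Delta/2$. Because $Q^\Delta_\alpha$ contains every lattice point nearest to $v_\alpha$, we have $a<v_\alpha<b$. Fix $t_l\in(a,v_\alpha)$ and $t_u\in(v_\alpha,b)$.

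Assumption 1 gives $F_L(t_l)<\alpha<F_L(t_u)$ and $\mathbb E(L_m(X)-L(X))^2\le\sigma_u^2/m$. By Chebyshev's inequality,
$$\begin{aligned}
p_-(m)&\le\mathbb P(L_m(X)\le a)\le F_L(t_l)+\frac{\sigma_u^2}{m(t_l-a)^2},\\
p_+(m)&\le\mathbb P(L_m(X)\ge b)\le1-F_L(t_u)+\frac{\sigma_u^2}{m(b-t_u)^2}.
\end{aligned}$$
Let $m_0$ be the first $m$ at which the right-hand sides are strictly below $\alpha$ and $1-\alpha$, respectively. They decrease in $m$, so there is an $\eta>0$ such that
$$p_-(m)\le\alpha-\eta,\qquad p_+(m)\le1-\alpha-\eta\qquad\text{for all }m\ge m_0.\tag{5}$$

Next, define the one-sided errors $e_-(y)=(q_--[y]_\Delta)^+$ and $e_+(y)=([y]_\Delta-q_+)^+$, so that
$$\mathrm{MSE}^\Delta(\widehat v^\Delta_{n,m})=\mathbb E\left[e_-(\widehat v_{n,m})^2\right]+\mathbb E\left[e_+(\widehat v_{n,m})^2\right].\tag{6}$$
The function $e_-$ is nonincreasing, and at least $\lceil n\alpha\rceil\ge\alpha n$ of the averages are at most $\widehat v_{n,m}$. The function $e_+$ is nondecreasing, and at least $n-\lceil n\alpha\rceil+1\ge(1-\alpha)n$ of the averages are at least $\widehat v_{n,m}$. Moreover, $e_\pm(y)\le|y-v_\alpha|+\Delta$, so $\mathbb E\,e_\pm(L_m(X))\le M$ by the triangle inequality.

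Lemma 1 therefore applies for each sign with
$$Z_i=e_\pm(L_m(X_i)),\qquad T=e_\pm(\widehat v_{n,m}),\qquad p=p_\pm(m),\qquad\mu\le M,$$
where $\beta=\alpha$ for the minus sign and $\beta=1-\alpha$ for the plus sign. By (5), each term of (6) is at most $4M^2n^2\exp\{-\eta^2n/2\}$. This proves (1), and (2) follows for every $C<\eta^2/2$. □

## B PROOFS OF PROPOSITIONS 1 AND 2

For each sign, we use $Z_i$, $T$, $N$, $p$ and $\beta$ as in Appendix A.

*Proof of Proposition 1.* By (6), it suffices to show that $-n^{-1}\log\mathbb ET^2\to D(\beta\|p)$ for each sign. If $p=0$, then $T=0$ almost surely and this holds. Otherwise $0<p<\beta$ by (5), and we take
$$\theta=\frac{\beta(1-p)}{p(1-\beta)}>1.$$
The bracket in (3) then equals $\exp\{-D(\beta\|p)\}$, which gives the upper bound on $\mathbb ET^2$.

For the lower bound, let $k=\lfloor\beta n\rfloor+1\le n$. The variable $T$ is the $j$th largest of the $Z_i$, where $j=\lceil n\alpha\rceil$ for the minus sign and $j=n-\lceil n\alpha\rceil+1$ for the plus sign. In both cases $j\le k$. Thus $N=k$ implies $T>0$, and hence $T\ge\Delta$. By Stirling's formula,
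$$\mathbb ET^2\ge\Delta^2\binom nkp^k(1-p)^{n-k}=\exp\{-nD(\beta\|p)+O(\log n)\}.\qquad\square$$

*Proof of Proposition 2.* The derivation of (5) and (6) did not use integrability of $Y$. Suppose that $\mathbb E|L(X)|^s<\infty$, and choose an integer $r\ge2$ with $2/r\le s$. Since $L_m(X)-L(X)$ is square integrable, $\mu_r=\mathbb EZ_1^{2/r}$ is finite. For $\beta n\ge r$, using $r$ scenarios in place of two in (4) gives
$$T^2\le\theta^{N-\beta n}\sum_{i_1<\dots<i_r}(Z_{i_1}\cdots Z_{i_r})^{2/r}.$$
Taking expectations yields (3) with $(n\theta\mu_r)^r$ in place of $(n\theta\mu)^2$. The choice $\theta=1+\eta$ then proves (2).

Conversely, suppose that the modified MSE is finite for some $n$ and $m$. Then $K=\mathbb E\widehat v_{n,m}^{\,2}<\infty$. For $x>0$, the event $|\widehat v_{n,m}|>x$ occurs whenever all the averages exceed $x$ or all lie below $-x$. Hence
$$\mathbb P(L_m(X)>x)^n+\mathbb P(L_m(X)<-x)^n\le K/x^2.$$
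It follows that $\mathbb P(|L_m(X)|>x)=O(x^{-2/n})$, so $\mathbb E|L_m(X)|^{1/n}<\infty$. Since $L_m(X)-L(X)$ is square integrable, $\mathbb E|L(X)|^{1/n}<\infty$ as well. □

## REFERENCES

Bickel, P. J. 1967. "Some Contributions to the Theory of Order Statistics". In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 1, 575–591.

Chernoff, H. 1952. "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations". *The Annals of Mathematical Statistics* 23(4):493–507.

Fan, X. 2023. "Sharp Moderate and Large Deviations for Sample Quantiles". arXiv:2306.15980.

Gordy, M. B. and S. Juneja. 2010. "Nested Simulation in Portfolio Risk Measurement". *Management Science* 56(10):1833–1848.

Gribkova, N. V. 1995. "Bounds for Absolute Moments of Order Statistics". In *Exploring Stochastic Laws*, edited by A. V. Skorokhod and Yu. V. Borovskikh, 129–134. Utrecht: VSP. arXiv:1607.08066.

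Hammersley, J. M. 1950. "On Estimating Restricted Parameters". *Journal of the Royal Statistical Society, Series B* 12(2):192–240.

Kuang, X., G. Liu, and Q. Zhu. 2024. "Nested Simulation for Value-at-Risk with Precision Tolerance". In *Proceedings of the 2024 Winter Simulation Conference*. https://informs-sim.org/wsc24papers/inv149.pdf.

Papadatos, N. 2021. "Optimal Moment Inequalities for Order Statistics from Nonnegative Random Variables". *Probability in the Engineering and Informational Sciences* 35(2). arXiv:1806.05095.

Sen, P. K. 1959. "On the Moments of the Sample Quantiles". *Calcutta Statistical Association Bulletin* 9:1–19.

Xu, S. and Y. Miao. 2011. "Limit Behaviors of the Deviation Between the Sample Quantiles and the Quantile". *Filomat* 25(2):197–206.
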